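# Convergence of Alternating Unmixing in Hyperspectral Super-Resolution Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the alternating scheme behind CNMF and SupResPALM, two standard algorithms for hyperspectral super-resolution. The scheme fits the endmembers to the hyperspectral image and the abundances to the multispectral image. Wu, Wai and Ma left open whether it, or its inexact variants, guarantees some form of convergence. We show that it does not, and that the scheme is a universal computer. On noiseless scenes that are uniquely recoverable, it can reproduce exactly the bounded orbits of any one-hidden-layer ReLU network. An eight-pixel scene makes it chaotic. With five materials and four multispectral bands, its convergence is undecidable. The proximal gradient variants also fail: on an open set of data and starting points, none of their limit points is a fixed point or a stationary point. The cause is the spatial arrangement of the pixels. For noiseless mosaic-like scenes and unconstrained endmembers, we prove a linear rate and a recovery bound from an explicit set of starting points.

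## 1 Introduction

Suppose that a matrix $X$ is seen only through the two compressions
$$Y_{\rm M}=FX,\qquad Y_{\rm H}=XG,$$
and that we wish to recover it as a structured product $AS$. The matrix $Y_{\rm H}$ keeps all the rows of $X$, and $Y_{\rm M}$ keeps all the columns. This suggests learning $A$ from the former and $S$ from the latter, in turn:
$$A^{k+1}\in\arg\min_{A\in\mathcal A}\|Y_{\rm H}-AS^kG\|_F^2,\qquad S^{k+1}\in\arg\min_{S\in\mathcal S}\|Y_{\rm M}-FA^{k+1}S\|_F^2. \tag{1}$$

In hyperspectral super-resolution (HSR), $Y_{\rm M}$ is a multispectral (MS) image and $Y_{\rm H}$ is a hyperspectral (HS) image. The columns of $A$ are material spectra, or endmembers, and the columns of $S$ are their abundances in each pixel. Scheme (1) is the form in which Wu, Wai and Ma [1] describe coupled non-negative matrix factorization (CNMF) [2] and SupResPALM [3]. These algorithms are standard benchmarks [4], and CNMF remains a template for learned methods [5].

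The two steps of (1) minimize different functions, so the theory of block coordinate descent (BCD) does not apply. It is noted in [1, Section 3.3] that no convergence guarantee of any form is known for (1) or its variants. That paper instead develops a hybrid inexact BCD (HiBCD) scheme for the sum of the two functions, and proves that its limit points are stationary. Yet in its experiments SupResPALM recovers the image better than the algorithms that minimize the sum under the same constraints. One may therefore suspect that (1) has a hidden descent property.

This paper makes two contributions. The first answers the question of [1] in the negative. For any materials whose MS signatures are affinely independent, we arrange their mixtures in space so that (1) runs a prescribed recurrent network. The data are noiseless, the model order is correct, and every subproblem has a unique solution. It follows that no algorithm can decide whether (1) converges. The same construction defeats the inexact proximal gradient (PG) variants. The second contribution identifies a spatial condition under which the hidden descent property does exist. Large random mosaics satisfy it, even when their patches are smaller than an HS pixel.

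Sections 2 and 3 give preliminaries and background. Section 4 treats two materials, where everything is explicit. Section 5 contains the main results. Section 6 gives the positive result, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $e_i$ for a unit vector, $\mathbf 1$ for the all-one vector, $t_+=\max\{t,0\}$, and $[t]_{-1}^{1}$ for $t$ clipped to $[-1,1]$. The unit simplex and its direction space are
$$\mathcal U=\{s\in\mathbb R^N: s\ge0,\ \mathbf 1^\top s=1\},\qquad \mathcal V=\{v\in\mathbb R^N:\mathbf 1^\top v=0\}.$$
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.2 ReLU Networks

A *ReLU* is a function $\zeta\mapsto(w^\top\zeta+b)_+$. A *ReLU network* is a map $\phi:\mathbb R^n\to\mathbb R^n$ whose coordinates are finite linear combinations of ReLUs. Every continuous map on a compact set is a uniform limit of ReLU networks [18]. Such networks can also compute.

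**Fact 1.** *For every Turing machine there are a ReLU network $\phi:\mathbb R^2\to\mathbb R^2$ with rational coefficients, a bounded set $\Omega$ with $\phi(\Omega)\subseteq\Omega$, and a computable encoding of inputs by rational points of $\Omega$, such that the orbit of an encoded input converges if and only if the machine halts on it.*

The encoding is that of Moore [15] and Koiran, Cosnard and Garzon [16]; see also [17]. Appendix A verifies that one hidden layer suffices.

## 3 Problem Statement

### 3.1 Model

The image $X\in\mathbb R^{M\times L}$ has $M$ bands and $L$ pixels. We observe
$$Y_{\rm M}=FX+V_{\rm M},\qquad Y_{\rm H}=XG+V_{\rm H},$$
where $F\in\mathbb R^{M_{\rm M}\times M}$ and $G\in\mathbb R^{L\times L_{\rm H}}$ are the sensor responses, and $V_{\rm M},V_{\rm H}$ are noise. The support of a column of $G$ is the *footprint* of an HS pixel. Under the linear mixture model, $X=A^\natural S^\natural$ with $N$ materials. Unless stated otherwise, the constraint sets are those of [1], [3]:
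$$\mathcal A=[0,1]^{M\times N},\qquad \mathcal S=\{S:\text{every column of }S\text{ lies in }\mathcal U\}.$$
CNMF takes both sets to be non-negative orthants.

**Assumption 1.** The entries of $A^\natural$ lie in $(0,1)$, and the columns of $FA^\natural$ are affinely independent.

When $F$ has rank at least $N-1$, generic materials satisfy this assumption. A *block scene* is an image $X=A^\natural S^\natural$, with $S^\natural\in\mathcal S$, together with a response $G$ that averages over $N$ disjoint blocks of $d$ pixels covering the image, such that $S^\natural G$ is invertible.

### 3.2 Coupled Structured Matrix Factorization

Let $f_{\rm M}=\frac12\|Y_{\rm M}-FAS\|_F^2$ and $f_{\rm H}=\frac12\|Y_{\rm H}-ASG\|_F^2$. The coupled structured matrix factorization (CoSMF) problem is
$$\min_{A\in\mathcal A,\,S\in\mathcal S}\ f_{\rm M}(A,S)+f_{\rm H}(A,S). \tag{2}$$

Block scenes are easy instances of HSR. Under Assumption 1 and without noise, *every solution of (2) has $AS=X$*. Indeed, the optimal value is zero. The $N$ affinely independent HS pixels then lie in the convex hull of the $N$ columns of $A$, so $A$ and $A^\natural$ have the same affine hull. Since $F$ is injective on this hull, $FAS=FX$ gives $AS=X$.

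A *fixed point* of (1) is a pair in which $A$ minimizes $f_{\rm H}(\cdot,S)$ and $S$ minimizes $f_{\rm M}(A,\cdot)$. When we specify only $A^0$, it is understood that $S^0$ minimizes $f_{\rm M}(A^0,\cdot)$.

Practical algorithms replace each minimization by a few updates. A *$(p,\theta)$-PG variant* takes, in each cycle, between $1$ and $p$ projected gradient steps on $f_{\rm H}(\cdot,S^k)$, followed by any positive number of such steps on $f_{\rm M}(A^{k+1},\cdot)$. Each step size lies in $[\theta/\beta,1/\beta]$, where
$$\beta=\|S^kG\|^2\ \text{ for }A,\qquad \beta=\max_{v\in\mathcal V,\ \|v\|=1}\|FA^{k+1}v\|^2\ \text{ for }S.$$
Near any $A$ for which $FA$ has affinely independent columns, a small $\theta$ covers the usual Lipschitz step rules based on the spectral or Frobenius norm.

### 3.3 State of the Art

The convergence guarantees for factorization methods in HSR concern descent on a single objective. They include exact BCD [6], [7], HiBCD [1], and tensor counterparts [8]. The recovery guarantees concern global solutions [8], [10] or a decoupled procedure [9]. To our knowledge, none covers (1).

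The closest negative results come from other settings. Powell [11] made BCD cycle with three blocks, whereas with two blocks all limit points are stationary [7]. Frank-Wolfe iterates may fail to converge while their objective values converge to the optimum [12]. Learning dynamics in games can cycle [13] and can be Turing complete [14]. Scheme (1) is a best-response dynamic, but we cannot design its payoffs as in [13], [14]. Both are least-squares fits of one model to one scene, and the truth minimizes both.

## 4 The Alternating Scheme with Two Materials

Let $N=2$, suppose that Assumption 1 holds, and let there be no noise. Put
$$a(x)=\tfrac{1-x}2a^\natural_1+\tfrac{1+x}2a_2^\natural,\qquad -1\le x\le1.$$
Fill one block with $a(x_1),\dots,a(x_d)$ and the other with $a(-x_1),\dots,a(-x_d)$, where $\sigma=\sum_jx_j\ne0$. Consider the estimates $A(t)=[\,a(-1/t),\ a(1/t)\,]$ for $t\ge1$. The truth is $t=1$.

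### 4.1 Simplex Constraints

**Proposition 1.** *If $A^k=A(t)$ and the number*
$$t^+=\frac1\sigma\sum_{j=1}^d[tx_j]_{-1}^{1} \tag{3}$$
*is at least $1$, then $S^k$ and $A^{k+1}$ are unique, and $A^{k+1}=A(t^+)$.*

*Proof:* The $S$-update projects each MS pixel onto a segment. It gives $a(x)$ the abundances with $s_2-s_1=[tx]_{-1}^1$. The columns of $A(t^+)S^kG$ are therefore $a(\pm\sigma/d)$, which are the two HS pixels. This exact fit is unique because $S^kG$ is invertible. ∎

**A chaotic scene.** Take $2\times2$ blocks and $x=(-1,\frac89,\frac89,-\frac49)$. Then (3) reads
$$t^+=\begin{cases}4t-3,&1\le t\le\frac98,\\ 3-\frac43t,&\frac98\le t\le\frac32.\end{cases}$$
This is a full tent map of $[1,\frac32]$. Under the uniform measure it is the Bernoulli shift with weights $(\frac14,\frac34)$. Hence almost every orbit is uniformly distributed over the interval. Both fixed points, one of which is the truth, are repelling, so only countably many orbits converge. The first pixel is reconstructed as $a(-1/t)$, so the image itself is chaotic.

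**An attracting cycle.** Take $3\times3$ blocks and $x=(-1,\frac35,\frac35,\frac35,\frac35,-\frac25,-\frac25,0,0)$. Then
$$t^+=\begin{cases}(8t-5)/3,&1\le t\le\frac53,\\ 5-\frac43t,&\frac53\le t\le\frac52,\\ \frac53,&t\ge\frac52.\end{cases} \tag{4}$$
The first two branches are expanding. Every orbit with $t^0>1$ therefore lands on the cycle $\{\frac53,\frac{25}9\}$, except for countably many that hit $\frac{15}7$.

### 4.2 Non-Negativity Constraints

The cycle survives under the constraints of CNMF. Suppose that $\|Fa_1^\natural\|=\|Fa_2^\natural\|$ and
$$\nu:=\|F(a_2^\natural-a_1^\natural)\|^2/\|F(a_1^\natural+a_2^\natural)\|^2\le1/200.$$
Let $A^k$ be a positive multiple of $A(t)$. A pixel with $|x_j|>1/t$ is now projected to $\vartheta_jFa(\pm1/t)$, where
$$\vartheta_j=\frac{1+\nu|x_j|/t}{1+\nu/t^2}\in[1,1+\nu].$$
Put $\vartheta_j=1$ for the other pixels. The argument of Proposition 1 shows that $A^{k+1}$ is a positive multiple of $A(t^+)$, with
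$$t^+=\frac{d\sum_j\vartheta_j[tx_j]_{-1}^1}{\sigma\sum_j\vartheta_j}.$$
This differs from (4) by at most $7\nu/\sigma<0.06$. So the intervals $[\frac53-0.06,\frac53+0.06]$ and $[\frac52,\infty)$ are mapped into each other, and the image does not converge.

With noise, these constraints meet a second obstruction, which requires no special scene.

**Proposition 2.** *Let $\mathcal A,\mathcal S$ be non-negative orthants, and fix any $N$, $F$, $G$ and $Y_{\rm M}$. For almost every $Y_{\rm H}$, scheme (1) has no fixed point with $\operatorname{rank}(FA)=\operatorname{rank}(SG)=N$. Consequently, no run of Lee-Seung multiplicative updates with positive iterates converges, inner iterates included, to such a pair.*

The proof is in Appendix B. This statement concerns the factors, and it does not exclude convergence of their product.

## 5 Analysis of the Alternating Scheme

Formula (3) is a scalar ReLU network whose weights are pixel values. Our main result shows that every ReLU network arises in a similar way.

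**Theorem 1.** *Let $\phi:\mathbb R^n\to\mathbb R^n$ be a ReLU network, and let $\Omega$ be a bounded set with $\phi(\Omega)\subseteq\Omega$. Let $N=n+3$, and let $(F,A^\natural)$ be any pair satisfying Assumption 1. There are a block scene, a number $\omega>0$, and a starting point $A^0$ for each $\zeta^0\in\Omega$, such that the following hold on noiseless data, with $\zeta^{k+1}=\phi(\zeta^k)$.*

1. *Every minimization in (1) has a unique solution.*
2. *For all $k\ge0$ and $i\le n$,*
$$[S^kG]_{N,i}-[S^kG]_{N,n+1}=\frac\omega d\,\zeta_i^{k+1}.$$
3. *If $\zeta^k$ converges, then $(A^k,S^k)$ converges. Otherwise the image $A^kS^k$ does not converge.*

*The starting points can be placed in any prescribed neighborhood of $A^\natural$. If $F$, $A^\natural$ and $\phi$ are rational, then the scene can be taken rational, and $A^0$ is a rational function of $\zeta^0$ with rational coefficients.*

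Applying Theorem 1 to the network of Fact 1 for a universal Turing machine gives the following.

**Corollary 1.** *Let $N=5$, and let $(F,A^\natural)$ be rational and satisfy Assumption 1. There is a fixed noiseless block scene on which it is undecidable whether (1) converges from a given rational starting point. The same holds for convergence of the image.*

Four MS bands suffice here, as in the IKONOS sensor used in [1].

One might hope that noise or short gradient steps would remove this behavior. They do not.

**Theorem 2.** *Let $N=5$, let $(F,A^\natural)$ satisfy Assumption 1, and let $p\ge1$ and $\theta\in(0,1]$. There are a block scene and a relatively open set of tuples $(V_{\rm M},V_{\rm H},A^0,S^0)$, containing noiseless ones, on which scheme (1) and every $(p,\theta)$-PG variant behave as follows.*

1. *Neither $A^k$ nor $A^kS^k$ converges.*
2. *No limit point of $(A^k,S^k)$ is a fixed point of (1).*
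3. *No limit point of $(A^k,S^k)$ is a stationary point of (2).*

On the same data, all limit points of exact BCD are stationary [7], and so are those of HiBCD under the conditions of [1, Theorem 1].

**Remark 1.** The $A$-update infers a relation between individual pixels from a regression between block averages. Robinson [19] observed that such inference can even reverse the sign of a correlation. In Section 4, each pure pixel of one material sits in a block dominated by the other. The construction below uses this freedom systematically.

**Remark 2.** In Theorems 1 and 2, the block size grows with the network and with the class of variants, and the oscillation has small amplitude. The examples of Section 4 have small blocks and large amplitude. The box constraint is never active in any of these constructions, so they also apply when $\mathcal A=\mathbb R^{M\times N}$.

### 5.1 Proof of Theorem 1

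The state of the network is stored in the tilt of one facet of the estimated simplex. Pixels near this facet evaluate ReLUs when they are projected, and the spatial averaging adds up the results. Other pixels hold the simplex in place. The proof has three steps.

**Step 1: The scene.** Let
$$c=\mathbf 1/N,\qquad o=(\mathbf 1-e_N)/(N-1),\qquad \mathcal K=\operatorname{span}\{c,e_N\},\qquad g_i=e_i-e_{n+1}\quad(i\le n).$$
Thus $o\in\mathcal K$ is the center of the facet opposite $e_N$, and $g_i\perp\mathcal K$. Fix $\tau\in(0,1)$ and put
$$W=A^\natural[(1-\tau)I+\tau c\mathbf 1^\top].$$
We describe a pixel by a vector $z$ with $\mathbf 1^\top z=1$, its spectrum being $Wz$. If $z\ge-\tau c$, its true abundance vector $(1-\tau)z+\tau c$ lies in $\mathcal U$.

By Assumption 1, $\langle v,v'\rangle_*=(FWv)^\top FWv'$ is an inner product on $\mathcal V$. For $q\in\mathbb R^N$, define $q^\sharp\in\mathcal V$ by $\langle q^\sharp,v\rangle_*=q^\top v$ for all $v\in\mathcal V$. Then $\sum_ie_i^\sharp=\mathbf 1^\sharp=0$. Put $u^*=e_N^\sharp/(e_N^\top e_N^\sharp)$.

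Fix $\kappa>0$ with $\kappa\|e_i^\sharp\|_\infty\le\tau/N$ for all $i$, and fix an integer $m\ge1$. For an integer vector $\alpha$ with entries in $[m,(N+1)m]$, the *anchor group* $\alpha$ consists of $\alpha_i$ copies of the pixel
$$e_i+(\kappa m/\alpha_i)\,e_i^\sharp,\qquad i=1,\dots,N.$$
We call these copies the anchors of vertex $i$. The pixels of the group sum to $\alpha$.

Write $\phi_i=\phi_i'-\phi_i''$, where both terms are sums of ReLUs. Set $h_{n+1}=\sum_j\phi_j''$ and $h_i=\phi_i'+\sum_{j\ne i}\phi_j''$. After padding with zero terms,
$$h_l(\zeta)=\sum_{j=1}^J(w_{lj}^\top\zeta+b_{lj})_+\quad(l\le n+1),\qquad \phi_i=h_i-h_{n+1}. \tag{5}$$
For $\omega\in(0,1]$ define
$$v_{lj}=\sum_{i=1}^n[w_{lj}]_i\,g_i+\omega b_{lj}(e_N-o)\in\mathcal V.$$
Choose an integer $K\ge1$, independent of $\omega$, with $\|v_{lj}\|_\infty\le K/(2N)$. Fill $N$ blocks of $d=2mN+2JK+1$ pixels as follows.

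- Block $l\le n+1$ holds the anchor group $2m\mathbf 1+e_l$. For each $j$, it also holds $K$ copies of the *probe* $o-v_{lj}/K$ and $K$ copies of its *partner* $c+v_{lj}/K$.
- Block $N-1$ holds the anchor group $2m\mathbf 1$ and $2JK+1$ copies of $c$.
- Block $N$ holds the anchor group $m\mathbf 1+mNe_N$ and $2JK+1$ copies of $c$.

For small $\omega$, every pixel satisfies $z\ge-\tau c$. Let $\bar Z$ be the matrix of block sums. Its columns are
$$\bar z_l=e_l+2mNc+JK(o+c)\quad(l\le n+1),\qquad \bar z_{N-1}=dc,\qquad \bar z_N=(d-mN)c+mNe_N. \tag{6}$$
The last two span $\mathcal K$, and $\bar z_l\in e_l+\mathcal K$ for the others. So $\bar Z$ is invertible, and we have a block scene with $XG=W\bar Z/d$.

**Step 2: One cycle.** For $\xi\in\mathbb R^{n+1}$ let $\tilde\xi=\sum_l\xi_l(e_l-e_{N-1})$, which is orthogonal to $\mathcal K$. For $u\in\mathcal V$ with $u_N=1$, define
$$Q(\xi,u)=I+\omega u\tilde\xi^\top.$$
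This matrix has unit column sums and fixes $\mathcal K$ pointwise. Its last row is $q^\top$, where $q=e_N+\omega\tilde\xi$.

**Lemma 1.** *Fix $R$, and let $\omega$ be sufficiently small. Suppose that $A^k=WQ^{-1}$, where $Q=Q(\xi,u)$, $\|\xi\|\le R$ and $\|u-u^*\|\le1$. Put $\zeta_i=\xi_i-\xi_{n+1}$ and*
$$\xi^+=h(\zeta),\qquad u^+=\frac{Qq^\sharp}{q^\top q^\sharp},\qquad Q^+=Q(\xi^+,u^+).$$
*Then $S^k$ and $A^{k+1}$ are unique, $dS^kG=Q^+\bar Z$, and $A^{k+1}=W(Q^+)^{-1}$.*

*Proof:* Note that $u^+\in\mathcal V$ and $u^+_N=1$, so $Q^+$ is well defined. The $S$-update gives the pixel $z$ the unique minimizer of $\|z-Q^{-1}s\|_*$ over $s\in\mathcal U$. There are three cases.

For an anchor of vertex $i$, the minimizer is $e_i$ provided that
$$\langle z-Q^{-1}e_i,\ Q^{-1}(e_j-e_i)\rangle_*\le0\qquad\text{for all }j\ne i.$$
At $Q=I$ the left side equals $-\kappa m/\alpha_i\le-\kappa/(N+1)$. Since $Q=I+O(\omega)$, the condition holds.

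For a partner or a copy of $c$, we have $Qz>0$. The minimizer is therefore $Qz$.

For the probe $z=o-v_{lj}/K$, we have $-q^\top z=\omega(w_{lj}^\top\zeta+b_{lj})/K$. Keep only the inequality $s_N\ge0$. The relaxed problem is a projection onto a half-space, with solution
$$s=Qz+\frac\omega K(w_{lj}^\top\zeta+b_{lj})_+\,u^+.$$
The first $N-1$ entries of $s$ are positive, so $s$ also solves the full problem.

A probe and its partner sum to $o+c\in\mathcal K$, which $Q$ fixes. The abundances in block $l$ therefore sum to $\bar z_l+\omega h_l(\zeta)u^+$ if $l\le n+1$, and to $\bar z_l$ otherwise. By (6), this says that $dS^kG=Q^+\bar Z$. This matrix is invertible, so $W(Q^+)^{-1}$ is the only matrix at which $f_{\rm H}(\cdot,S^k)$ vanishes. It equals $W+O(\omega)$, and so it lies in $\mathcal A$. ∎

**Step 3: Iterating the lemma.** Take $m=1$, $\xi^0=(\zeta^0,0)$, $u^0=u^*$ and $A^0=WQ(\xi^0,u^0)^{-1}$. Let $R$ bound both $\Omega$ and $h(\Omega)$. The update of $u$ is
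$$u^+=\frac{q^\sharp}{q^\top q^\sharp}+\frac{\omega\,\tilde\xi^\top q^\sharp}{q^\top q^\sharp}\,u. \tag{7}$$
Its first term is $u^*+O(\omega)$, and the coefficient of $u$ is $O(\omega)$. For small $\omega$, it maps the ball $\|u-u^*\|\le1$ into itself with contraction factor at most $\frac12$. Hence Lemma 1 applies at every cycle. By (5), $\xi^k_i-\xi^k_{n+1}=\zeta_i^k$ for all $k$. This proves statements 1 and 2.

If $\zeta^k$ converges, then so does $\xi^k$, and by (7) so does $u^k$. Thus $(A^k,S^k)$ converges. Conversely, the columns of $A^k$ appear in $A^kS^k$ at the anchors. So convergence of the image implies that of $A^k$. Since the columns of $W$ are affinely independent, it also implies that of $Q(\xi^k,u^k)$, and hence that of $\zeta^k$.

Finally, $A^0\to A^\natural$ as $\tau,\omega\to0$. For the rational case, choose $\tau,\kappa,\omega$ rational. ∎

### 5.2 Proof of Theorem 2

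Let $n=2$ and $\mathcal R=\{\zeta:\frac12\le\|\zeta\|\le2\}$. Let $\phi^\circ(\zeta)$ be the rotation of $\zeta/\|\zeta\|$ by $\pi/4$. Choose a ReLU network $\phi$ with $\|\phi-\phi^\circ\|\le\frac1{20}$ on $\mathcal R$.

Build the scene of Section 5.1 with $\omega=m^{-2}$ and $m$ large, and allow any noise with $\|V_{\rm M}\|_F,\|V_{\rm H}\|_F<\omega^2$. Constants in $O(\cdot)$ do not depend on $m$ or on the iteration. In matrix expressions, $h(\zeta)$ is padded with two zeros to lie in $\mathbb R^N$.

Define $\Lambda:\mathbb R^M\to\mathcal V$ by $\Lambda a=(W^\top F^\top Fa)^\sharp$. Then $\Lambda Wv=v$ for $v\in\mathcal V$. To any $A$ we attach
$$E=(W-A)/\omega,\qquad H=E\bar Z,\qquad \zeta_i=e_N^\top\Lambda Eg_i.$$
By (6),
$$\bar Zg_i=\bar Z^\top g_i=g_i, \tag{8}$$
so that $\zeta_i=e_N^\top\Lambda Hg_i$ as well.

**Lemma 2.** *We have $\|\bar Z\|=\Theta(m)$ and $\|\bar Z^{-1}\|=O(1)$. If $H=O(1)$ and $m$ is large, then $f_{\rm M}(A,\cdot)$ has a unique minimizer $\hat S(A)$. It assigns $e_i$ to the anchors of vertex $i$, and*
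$$d\hat S(A)G=\bar Z+\omega\,[\,u^*h(\zeta)^\top+O(1/m)\,].$$

The proof is in Appendix C. Put $R_0=1+\|Wu^*\|\max_{\mathcal R}\|h\|$, and fix an orthonormal eigenbasis of $\bar Z^\top\bar Z$. Call $A$ *good* if $\zeta\in\mathcal R$ and $\|Hy\|\le3R_0$ for every vector $y$ of this basis. A good $A$ equals $W+O(\omega)$.

**Step 1: One update of $A$.** Suppose that $A$ is good and that
$$\bar S:=dSG=\bar Z+\omega\Delta,\qquad \Delta=u^*h(\zeta)^\top+O(1/m). \tag{9}$$
Then
$$dY_{\rm H}-A\bar S=\omega(H-W\Delta)+\omega^2E\Delta+dV_{\rm H}=\omega\,[\,H-W\Delta+O(1/m)\,]. \tag{10}$$
A gradient step is $A^+=A+\eta(dY_{\rm H}-A\bar S)\bar S^\top$, with $\theta\le\eta\|\bar S\|^2\le1$. In particular $\eta=\Theta(m^{-2})$. For large $m$, (10) gives
$$\|A^+-A\|\le C_0\,\omega/m, \tag{11}$$
where $C_0$ does not depend on the constant hidden in (9). Since $\bar S^\top=(I+O(\omega))\bar Z^\top$, we obtain
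$$H^+=H-\eta(H-\Gamma)\bar Z^\top\bar Z,\qquad \Gamma=Wu^*h(\zeta)^\top+O(1/m). \tag{12}$$
The exact update $A^+=dY_{\rm H}\bar S^{-1}$ gives $H^+=\Gamma$, with $\Gamma$ of the same form. In both cases $A^+=W+O(\omega)$, so the box is inactive.

We claim that $A^+$ is good. For a basis vector $y$, we have $H^+y=(1-t)Hy+t\Gamma y$ with $0<t\le\frac32$. Since $\|\Gamma\|\le R_0$, it follows that $\|H^+y\|\le3R_0$. Next, (5), (8) and (12) give
$$\zeta^+=(1-\eta)\zeta+\eta\psi,\qquad \|\psi-\phi^\circ(\zeta)\|\le\tfrac1{10}, \tag{13}$$
where $\eta=1$ for the exact update. Relative to $\zeta$, the radial and tangential components of $\psi$ both lie in $[0.6,0.81]$, and $\|\psi\|\le1.1$. Hence $\zeta^+\in\mathcal R$, which proves the claim. Moreover, the polar angle of $\zeta$ increases by an amount that is $\Theta(\eta)$ and less than $\pi/2$.

**Step 2: Tracking by $S$.** Let $\xi=h((1,0)^\top)$. Start from any feasible pair with
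$$\|A^0-W+\omega Wu^*\tilde\xi^\top\|_F<\omega^2,\qquad \|S^0-\hat S(A^0)\|_F<\omega^2.$$
Together with the noise bounds, these conditions define a relatively open set. The matrix $A^0$ is good. For scheme (1), Lemma 2 and Step 1 show at once that every $A^k$ is good.

For a PG variant we must also control the lag of $S$. For $A$ near $W$, the problem of each pixel is uniformly strongly convex on $\mathcal U$. So each PG step shrinks the distance to its solution by a factor at most $\varrho<1$, and the solution is $C_1$-Lipschitz in $A$. Neither constant depends on $m$. Put $C_2=1+pC_0C_1/(1-\varrho)$.

We show by induction that $A^k$ is good, and that each column of $S^k-\hat S(A^k)$ has norm at most $\omega^2$ at an anchor and at most $C_2\omega/m$ elsewhere. This holds for $k=0$. Suppose that it holds for $k$. There are $O(m)$ anchors and $O(1)$ other pixels, so Lemma 2 yields (9). By (11), $\zeta$ moves by $O(1/m)$ during the next updates of $A$, of which there are at most $p$. Thus (9) remains valid throughout, and all these updates are good.

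At an anchor, $\hat S$ has not changed, so the error does not grow. At any other pixel, the error after the $S$-steps is at most
$$\varrho\,(C_2+pC_0C_1)\,\omega/m\le C_2\,\omega/m.$$
This completes the induction. The constants are chosen in the order $R_0,C_0,C_2$, and $m$ is chosen last.

**Step 3: The limit points.** Now fix $m$. In each cycle the angle of $\zeta$ advances by an amount that is bounded away from zero and less than $\pi/2$. So $A^k$ does not converge. The abundances at the anchors tend to unit vectors, so $A^kS^k$ does not converge either.

By (13), $\|\psi-\zeta\|\ge0.6$. Hence the residual (10) at $(A^k,S^k)$ is bounded away from zero. At a limit point, $A$ is interior and $SG$ is invertible, so $A$ does not minimize $f_{\rm H}(\cdot,S)$. This proves statement 2.

Finally, (10) gives $\nabla_Af_{\rm H}=O(\omega/m)$. Summing the anchor residuals over the $N$ blocks shows that column $i$ of $\nabla_Af_{\rm M}$ is
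$$-Nm\kappa\,F^\top FWe_i^\sharp+O(m\omega).$$
Here $F^\top FWe_i^\sharp\ne0$, because $\|e_i^\sharp\|_*>0$. Thus $\nabla_A(f_{\rm M}+f_{\rm H})\ne0$ at every limit point. Since $A$ is interior, statement 3 follows. ∎

## 6 Convergence on Mosaic Scenes

The scenes above are adversarial in which spectra share a footprint. We now show that (1) behaves well when distinct spectra have no preferred neighbors. The number of materials is unrestricted, and the footprints may overlap.

Let $X$ have $n_0$ distinct columns, and let $P\in\{0,1\}^{n_0\times L}$ record which one occurs at each pixel. Define the frequency vector and the co-occurrence matrix by
$$\mu=P\mathbf 1/L,\qquad C=PGG^\top P^\top/L_{\rm H}.$$

**Assumption 2.** For some $\rho\in(0,1]$ and $\varepsilon\in[0,\frac12]$,
$$(1-\varepsilon)C_\rho\preceq C\preceq(1+\varepsilon)C_\rho,\qquad C_\rho=\rho\operatorname{Diag}(\mu)+(1-\rho)\mu\mu^\top.$$

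The assumption holds for large random mosaics, in the spirit of the dead leaves image model [20].

**Fact 2.** *Partition the image into arbitrary patches. Give each patch an independent spectrum from a fixed distribution with finite support. Suppose that the columns of $G$ are probability vectors, and that a constant $B$ bounds the patch sizes, the footprint sizes, and the number of footprints containing a pixel. Then, as $L_{\rm H}\to\infty$, Assumption 2 holds with $\varepsilon=O(L_{\rm H}^{-1/2})$ in probability.*

The proof is in Appendix D. Let $\lambda$ be the smallest eigenvalue of the empirical covariance of the MS pixels, and let $D$ be their diameter. Put $\delta_k=\|Y_{\rm M}-FA^kS^k\|_F/\sqrt L$.

**Theorem 3.** *Let the data be noiseless, let $\mathcal A=\mathbb R^{M\times N}$, and suppose that Assumption 2 holds. Let the $S$-update give equal abundances to equal MS pixels. Suppose that $\delta_0<\sqrt\lambda$ and*
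$$8\varepsilon^2\le\gamma:=(\min_j\mu_j)\,(\sqrt\lambda-\delta_0)^4/D^4.$$
*Then scheme (1) satisfies $\delta_k^2\le(1-\gamma/2)^k\delta_0^2$. Moreover, for every matrix $T$ and vector $t$,*
$$\|X-A^{k+1}S^k\|_F\le\sqrt{1+4\varepsilon^2}\,\Big(\|X-TY_{\rm M}-t\mathbf 1^\top\|_F+\sqrt L\,\|T\|\,\delta_k\Big). \tag{14}$$

Up to the factor $\sqrt{1+4\varepsilon^2}$, the scheme thus becomes as accurate as the best affine predictor trained on the true image. Under the mixture model and Assumption 1, that predictor is exact, and $A^{k+1}S^k\to X$ at a linear rate.

*Proof:* **Step 1: The $A$-update is nearly a regression on $X$.** Regard the rows of $X$ and $S^k$ as functions on the $n_0$ spectra. Write $\mathbb E$ and $\|\cdot\|_\mu$ for the mean and the $L^2$ norm under $\mu$. The row space of $S^k$ contains the constants. Let $\Pi$ and $\Pi'$ be the projections onto it that are orthogonal for $\operatorname{Diag}(\mu)$ and for $C$, respectively. The rows of $A^{k+1}S^k$ are obtained by applying $\Pi'$ to those of $X$.

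For a function $x$, put $y=x-\Pi x$ and $z=\Pi'x-\Pi x$. Then $\mathbb Ey=0$, $y^\top C_\rho z=0$ and $(y-z)^\top Cz=0$. Therefore
$$(1-\varepsilon)\|z\|_{C_\rho}^2\le z^\top Cz=y^\top(C-C_\rho)z\le\varepsilon\|y\|_{C_\rho}\|z\|_{C_\rho}.$$
Now $\|y\|_{C_\rho}^2=\rho\|y\|_\mu^2$ and $\|z\|_{C_\rho}^2\ge\rho\|z\|_\mu^2$. So $\|z\|_\mu\le2\varepsilon\|y\|_\mu$, and
$$\|x-\Pi'x\|_\mu^2\le(1+4\varepsilon^2)\|x-\Pi x\|_\mu^2. \tag{15}$$
The rows of $TFA^kS^k+t\mathbf 1^\top$ lie in the row space of $S^k$. Hence (15) implies (14).

**Step 2: Dilation reduces the misfit.** Assume inductively that $\delta_k\le\delta_0$. Let $\hat y_j$ be the projection of the $j$th MS spectrum onto the convex hull of the columns of $FA^k$, and let $r_j$ be its residual. The points $\hat y_j$ have diameter at most $D$.

If $r_j\ne0$, put $w=r_j/\|r_j\|$. The projection property gives $w^\top\hat y_j=\max_iw^\top\hat y_i$. A variance is at most $(\max-\text{mean})(\text{mean}-\min)$, so
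$$(\sqrt\lambda-\delta_0)^2\le\operatorname{Var}(w^\top\hat y)\le D\,w^\top(\hat y_j-\mathbb E\hat y).$$
It follows that $\mathbb E\langle r,\hat y-\mathbb E\hat y\rangle\ge(\sqrt\lambda-\delta_0)^2\,\mathbb E\|r\|/D$. Also $(\mathbb E\|r\|)^2\ge(\min_j\mu_j)\delta_k^2$ and $\mathbb E\|\hat y-\mathbb E\hat y\|^2\le D^2$. Consequently
$$\min_{a\in\mathbb R}\ \mathbb E\|r-a(\hat y-\mathbb E\hat y)\|^2\le(1-\gamma)\delta_k^2.$$
The coordinates of $\hat y+a(\hat y-\mathbb E\hat y)$ lie in the row space of $S^k$. Applying (15) to the rows of $Y_{\rm M}=FX$ gives
$$\delta_{k+1}^2\le\tfrac1L\|Y_{\rm M}-FA^{k+1}S^k\|_F^2\le(1+4\varepsilon^2)(1-\gamma)\delta_k^2\le(1-\gamma/2)\delta_k^2.\qquad∎$$

**Remark 3.** With the same constraints, the solutions of (2) obey no bound like (14) when $N>M_{\rm M}+1$. Let $X=A^\natural S^\natural$ with $A^\natural$ of full column rank. Choose nonzero $v\in\mathcal V$ and $w$ with $FA^\natural v=0$ and $w^\top G=0$. For every scalar $a$, the image $X+aA^\natural vw^\top$ fits both observations, and it is feasible after the simplex is dilated. So a lower objective need not mean better recovery. This agrees with the experiments of [1], although their noisy, box-constrained setting lies outside Theorem 3.

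## 7 Conclusion

The alternating scheme behind CNMF and SupResPALM has no general convergence guarantee, even on noiseless scenes that CoSMF recovers uniquely. It can run any ReLU network, and its convergence is undecidable for five materials. Its PG variants can stay away from all fixed and stationary points. A guarantee must therefore restrict the scene or the starting point, and Theorem 3 gives one that does both. Two questions remain open: whether that theorem extends to noise and an active box, and whether the image can fail to converge on noiseless data under a limited number of multiplicative updates.

## Appendix

### A Proof of Fact 1

We may assume that the machine has tape symbols $0$ (blank) and $1$, and that its working states are numbered by positive integers. By adding a parity bit, we may assume that the state changes at every step. Consider a configuration with state $\mathsf q$, symbols $\alpha_0,\alpha_1,\dots$ from the head rightward, and symbols $\beta_0,\beta_1,\dots$ to the left of the head. Encode it by
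$$\zeta=\Big(2\mathsf q+\sum_i\alpha_i10^{-i},\ \sum_i\beta_i10^{-i}\Big).$$
Encode all halting configurations by the origin, which is to be fixed. Let $\Omega$ be the set of codes.

Each code lies in one of finitely many squares $(i,j)+[0,\frac19]^2$, with $i$ an integer and $j\in\{0,1\}$. The square determines $\mathsf q$, $\alpha_0$ and $\beta_0$. On each square, a step of the machine rewrites the leading digits and shifts the others, or sends the code to the origin. It is therefore a rational affine map.

Each of the two functionals $\zeta_1\pm\zeta_2/2$ maps the squares to pairwise disjoint intervals. Any affine map is a sum of affine functions of these two functionals. Interpolating linearly between the intervals, we can write the transition map as
$$\phi(\zeta)=\chi_1(\zeta_1+\zeta_2/2)+\chi_2(\zeta_1-\zeta_2/2),$$
where $\chi_1,\chi_2:\mathbb R\to\mathbb R^2$ are continuous and piecewise linear. This is a ReLU network.

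A halting run reaches the origin and stays there. In any other run, $\zeta_1$ changes by at least $\frac89$ at every step. ∎

### B Proof of Proposition 2

Fixed points are preserved when the columns of $A$ are rescaled and the rows of $S$ are rescaled inversely. So we may assume that the columns of $A$ sum to one. If $A$ has support $\mathcal I$, it then ranges over a set of dimension at most $|\mathcal I|-N$. Since $FA$ has rank $N$, the matrix $S$ is a semialgebraic function of $A$.

Optimality of $A$ requires
$$[(Y_{\rm H}-ASG)(SG)^\top]_{ij}=0\qquad\text{for all }(i,j)\in\mathcal I.$$
These are $|\mathcal I|$ independent affine equations in $Y_{\rm H}$, because $SG$ has rank $N$. The admissible $Y_{\rm H}$ therefore form a semialgebraic set of codimension at least $N$. There are finitely many supports, so the first claim follows.

Suppose that a positive run of multiplicative updates converges. An entry whose partial derivative has a negative limit is eventually multiplied by factors exceeding some constant greater than one, which is impossible. An entry whose partial derivative has a positive limit tends to zero. The limit thus satisfies the optimality conditions of both convex subproblems, and is a fixed point. ∎

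### C Proof of Lemma 2

By (6), $\|\bar Z\|=\Theta(m)$, and $\bar Z^{-1}c$ and $\bar Z^{-1}e_N$ are $O(1/m)$. It follows from (6) again that $\bar Z^{-1}e_l=O(1)$ for $l\le n+1$. Hence $\|\bar Z^{-1}\|=O(1)$. If $H=O(1)$, then $E=O(1)$, while $Ec$ and $Eo$ are $O(1/m)$.

Since $FA=FW+O(\omega)$, the problem of each pixel is strongly convex. The anchor inequalities in Lemma 1 hold with a margin independent of $m$, so they survive this perturbation and the noise.

For any other pixel $z$, write $s=z+\omega y$ with $y\in\mathcal V$. The MS residual is $\omega(FEz-FAy+O(\omega))$, where the last term is the noise. Without inequality constraints, the minimizer is
$$y^\circ=\Lambda Ez+O(\omega).$$
For a partner or a copy of $c$, it is feasible.

For the probe $z=o-v_{lj}/K$, the constraint $s_N\ge0$ reads $y_N\ge b_{lj}/K$. Imposing only this constraint gives
$$y=y^\circ+(b_{lj}/K-y_N^\circ)_+\,(u^*+O(\omega)),$$
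and the other constraints hold strictly. Also $y_N^\circ=-w_{lj}^\top\zeta/K+O(1/m)$, because $Eo=O(1/m)$.

Each block has $O(1)$ non-anchor pixels, and they sum to a bounded vector in $\mathcal K$. So their terms $y^\circ$ sum to $O(1/m)$. The remaining terms in block $l$ sum to $h_l(\zeta)u^*+O(1/m)$. ∎

### D Proof of Fact 2

Let $\mu^*$ be the distribution of the spectra, and let $w_{i\pi}$ be the weight of patch $\pi$ in footprint $i$. Column $i$ of $PG$ has second moment
$$\rho_i\operatorname{Diag}(\mu^*)+(1-\rho_i)\mu^*\mu^{*\top},\qquad \rho_i=\sum_\pi w_{i\pi}^2\ge1/B.$$
Let $\rho$ be the average of the $\rho_i$. Each column is independent of all but at most $B^3$ others, and $L\ge L_{\rm H}/B$. By Chebyshev's inequality, the deviations of $C$ and $\mu$ from their expectations are $O(L_{\rm H}^{-1/2})$ in probability. Since $C_\rho\succeq(\min_j\mu_j/B)I$, the claim follows. ∎
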